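\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Dynamic Transport at Logarithmic Cost in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow-based generative model realizes a transport map $T$ as the time-one map of a velocity field, and the usual error bounds are exponential in the spatial Lipschitz constant of that field. When $\nabla T$ is symmetric positive definite, a suitable time schedule along straight lines is known to make this constant logarithmic in the distortion of $T$, whatever the dimension $d$. Without symmetry, straight lines may collide, and even for a well-conditioned triangular map every schedule may have a Lipschitz constant exponential in $d$. We prove that a logarithmic bound holds for general maps once the path is free. For $d\ge 70$, every orientation-preserving $C^1$ embedding of a convex body in $\R^d$ is realized exactly by a field with Lipschitz constant at most $C\log(dM)$. Here $M$ measures the distortion and smoothness of the map and the shape of the domain, and $C$ is a \emph{universal} constant. The bound is optimal up to a constant factor whenever the distortion is at least a fixed power of $dM$. It follows from a factorization theorem: $T$ is a composition of a universal number of monotone maps, each with condition number polynomial in $d$ and $M$. The proof combines randomly placed grids, compressed sensing, and a reduction theorem for families of orthogonal matrices.
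\end{abstract}

\noindent\textbf{Keywords:} measure transport, flow-based models, monotone maps, high dimension, residual networks

\section{Introduction}

Many methods for sampling and density estimation describe a target distribution $\nu$ as the image $T_\sharp\mu$ of a simple source $\mu$. In flow-based methods \citep{node,lipman} the map $T$ is specified indirectly, through a velocity field $v$ and the equation
\begin{equation}\label{eq:ode}
\tfrac{d}{dt}X(x,t)=v(X(x,t),t),\qquad X(x,0)=x,\qquad t\in[0,1].
\end{equation}
We say that $v$ \emph{realizes} $T$ if $X(\cdot,1)=T$ on the domain of $T$. Many fields realize the same map, and they can differ greatly in regularity.

\subsection{Challenges and motivations}

The quantity $\Lambda[v]=\sup_t\Lip v(\cdot,t)$ enters the standard analyses of these models through the Gr\"onwall factor $e^{\Lambda[v]}$ \citep{benton,marzouk}. \citet{trzm} therefore asked which field realizing a given map is best, and took $\Lambda$ as their criterion. Without restrictions on the path, the quantity to be determined is
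\[
\Lambda^*(T)=\inf\{\Lambda[v] : v \text{ realizes } T\}.
\]
They considered maps with symmetric positive definite Jacobian, moved each point $x$ along the segment from $x$ to $T(x)$, and computed the best common time schedule. The resulting $\Lambda$ is logarithmic in the extreme eigenvalues of $\nabla T$, with constants that do not involve $d$. They suggested that symmetry might be dropped by passing to singular values.

Symmetry is a strong restriction. It is not preserved by composition, and triangular maps and the maps produced by trained flows do not have it in general. For such maps no schedule need help. The segments may collide. When they do not, the best schedule may still have $\Lambda$ exponential in $d$, although all singular values of $\nabla T$ lie in a fixed interval (Section~\ref{sec:triangular}). One has to choose the path as well.

The dimension is the main obstacle in doing so. The classical way to decompose a diffeomorphism is to cut it into pieces supported in small sets. By Lebesgue's covering theorem, at least $d+1$ families of disjoint small open sets are needed to cover a ball, so such a decomposition has at least $d+1$ stages. Since $\Lambda$ is exponentiated, a bound of the form $C(d)\log M$ with $C(d)\ge d$ would leave a Gr\"onwall factor exponential in $d$. We therefore ask: \emph{can a general transport map be realized by a field whose Gr\"onwall factor is polynomial both in the regularity of the map and in the dimension?}

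\subsection{Our contributions}

Let $L$ be the bi-Lipschitz constant of $T$ and let $M\ge L$ be the regularity parameter of Assumption~\ref{ass}. On the unit ball, if $\nabla T$ is $L_2$-Lipschitz, one may take $M=\max\{L,4LL_2\}$. For all $d\ge70$ we prove the following, with universal constants.
\begin{itemize}
\item The map $T$ is exactly a composition of a bounded number of monotone maps whose condition numbers are at most $(dM)^C$ (Theorem~\ref{thm:factor}).
\item Scheduling each factor gives
\[
\log L\ \le\ \Lambda^*(T)\ \le\ C\log(dM)
\]
(Theorem~\ref{thm:main}), which answers the question above. Each trajectory is a polygonal line with a bounded number of edges, and no coordinates are added.
\item The map $T$ is a composition of $C\log(dM)$ invertible residual blocks, and $\log_2L$ blocks are necessary (Corollary~\ref{cor}).
\end{itemize}
These are existence results. The constant $C$ is large and we have not tried to optimize it.

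\subsection{Related work}

\citet{cvx} design schedules for stochastic interpolants by minimizing an averaged Lipschitz constant, and obtain logarithmic bounds for Gaussian targets. \citet{steph} proves dimension-free one-sided Lipschitz estimates for flow matching with weakly log-concave targets. Both works study prescribed interpolations between measures.

The closest result for general maps is that of \citet{bel}, which extends the linear case treated by \citet{hm}. Using the path $T(tx)/t$, they write a smooth bi-Lipschitz map of a ball as a composition of $n$ maps that differ from the identity by $O(B\log n/n)$ in Lipschitz seminorm. Their $B$ does not depend on $d$, but it is polynomial in the smoothness of $T$ and in the Lipschitz constant of $T^{-1}$. Theorem~\ref{thm:main} gives $O(\log(dM)/n)$ for $n\ge\log(dM)$. In the plane a polynomial cost cannot be avoided, because of winding. This obstruction goes back to \citet{fh}.

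Several qualitative decomposition theorems are known. \citet{fm} factor diffeomorphisms of spheres into maps of small distortion. \citet{teshima} reduce general diffeomorphisms to maps that change one coordinate. \citet{ag} show that diffeomorphisms in the identity component are finite compositions of optimal transport maps, in analogy with the theorem of \citet{ballantine} on products of positive definite matrices. Our factors are monotone but need not be gradients, and we control their number and their conditioning together. \citet{zhang} represent invertible maps by flows after doubling the dimension.

Our proof borrows several classical devices. Displacing a set by a translation is standard in the study of diffeomorphism groups \citep{bip,fm}, as are shifted grids in dimension theory \citep{ostrand}. The straightening of a low-dimensional set by shears is due to \citet{klee}. We use random projections of sparse vectors and of manifolds as in \citet{ct} and \citet{bw}. The first step in the proof of Theorem~\ref{thm:frames} is the stable range argument of \citet{bass}, and the second is the product formula for characteristic functions of operators \citep{brodskii}.

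\section{Preliminaries}

\subsection{Notation}

We write $B(r)$, or $B^n(r)$, for the closed Euclidean ball of radius $r$ about the origin. Matrix norms are operator norms, and $\sigma_q(A)$ is the $q$th largest singular value of $A$. A vector is \emph{$s$-sparse} if it has at most $s$ nonzero coordinates. For a map $F$ and two points $x,x'$ we put $\Delta F=F(x)-F(x')$ and $\Delta x=x-x'$. An inequality involving $\Delta$ is asserted for all pairs unless stated otherwise. Velocity fields are defined on all of $\R^d$, Lipschitz in space and piecewise continuous in time.

\subsection{Transport maps}

\begin{assumption}\label{ass}
The set $\Omega\subset\R^d$ is compact and convex, with $B(1/M)\subset\Omega\subset B(1)$. The map $T:\Omega\to\R^d$ is $C^1$ with $\det\nabla T>0$. Its bi-Lipschitz constant, the least $L\geq 1$ with $L^{-1}|\Delta x|\le|\Delta T|\le L|\Delta x|$, is at most $M$. Finally,
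\[
\|\nabla T(x)-\nabla T(x')\|\le\frac1{4L}\qquad\text{whenever } |x-x'|\le \frac1M .
\]
\end{assumption}

Conjugation by a similarity changes neither $L$ nor $\Lambda^*$. After such a conjugation, every orientation-preserving $C^1$ embedding of a convex body satisfies the assumption for some $M$. Outside Section~\ref{sec:examples} and Remark~\ref{rem} we assume $d\ge70$ and set
\[
K=dM,\qquad s=\lfloor d/70\rfloor,\qquad k=5s,\qquad\text{so that}\quad 14k\le d\le140s .
\]
The letter $C$ denotes a universal constant that may change from line to line. A number is \emph{moderate} if it lies in $[K^{-C},K^C]$. A function is \emph{tame} if it is bounded by $K^C$ and $K^C$-Lipschitz. A \emph{tame embedding} of a convex set is a $C^1$ map $F$ such that $F$ and $\nabla F$ are tame and $|\Delta F|\ge K^{-C}|\Delta x|$. When a hypothesis uses these words, the constants in the conclusion depend only on the exponents in that hypothesis. Within a proof, parameters are chosen one after another as powers of $K$, and each exponent depends only on earlier choices.

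\subsection{Monotone maps and schedules}

A \emph{schedule} is a nondecreasing $C^1$ map $\tau$ of $[0,1]$ onto itself.

\begin{definition}
Let $0<\alpha\le\frac12$. A map $\Phi:\R^d\to\R^d$ is \emph{$\alpha$-monotone} if
\[
\langle\Delta x,\Delta\Phi\rangle\ge\alpha\big(|\Delta x|^2+|\Delta\Phi|^2\big).
\]
A map is \emph{short} if it is a composition of at most $C$ maps that are $K^{-C}$-monotone. For $F,G:E\to\R^d$ we write $F\sim G$ on $E$ if $G=\Phi\circ F$ for a short map $\Phi$.
\end{definition}

An $\alpha$-monotone map is a $1/\alpha$-bi-Lipschitz bijection of $\R^d$, and its inverse is $\alpha$-monotone. We think of $1/\alpha$ as its condition number. For example, the gradient of a function with Hessian between $L^{-1}I$ and $LI$ is $1/(2L)$-monotone. The relation $\sim$ is symmetric, is preserved by precomposition, and may be chained a bounded number of times.

\section{Main Results}

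We shall write $T$ as a short map and schedule each factor. For a single factor, the principle of \citet{trzm}, that the Lipschitz constant should be made constant in time, carries over with little change.

\begin{proposition}\label{prop:schedule}
Let $\Phi$ be $\alpha$-monotone, and define a schedule by
\[
\frac{\alpha+(1-\alpha)\tau(t)}{1-(1-\alpha)\tau(t)}=\alpha^{1-2t}.
\]
Then $X(\cdot,t)=(1-\tau(t))\,\id+\tau(t)\Phi$ is the flow of a field $v$ with $\Lambda[v]\le4\log(1/\alpha)$.
\end{proposition}

The proof is in Appendix~\ref{app:schedule}. We begin the factorization with its linear version, for matrices that depend on $k$ parameters.

\begin{theorem}\label{thm:frames}
Let $13k\le n\le d$, and let $A:B^k(10)\to\R^{n\times n}$ have positive determinant, with $A$ and $A^{-1}$ tame. Then $A$ is a product of at most $C$ tame matrix functions $A_i$ that satisfy $\langle\xi,A_i\xi\rangle\ge K^{-C}|\xi|^2$.
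\end{theorem}

The proof (Appendix~\ref{app:frames}) writes the orthogonal part of $A$ as a long product of small rotations and encodes that product as a Schur complement of one large matrix. A random subspace then allows us to eliminate all but $10k$ of the auxiliary variables. Together with two shears, this handles a thin neighborhood of a $k$-dimensional disc.

\begin{theorem}\label{thm:thin}
Let $S$ be a tame orientation-preserving embedding of $B^k(10)\times B^{d-k}(1)$ in $\R^d$. There is a moderate $\epsilon$ such that $S\sim\id$ on $B^k(10)\times B^{d-k}(\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:thin}. The main step is to pass from thin sets to sets so thick that a bounded number of them cover a ball. For $p\in e_1^\perp$ let $\ell_p=\{p+te_1:-2\le t\le6\}$.

\begin{theorem}\label{thm:cover}
Let $T$ be a tame orientation-preserving embedding of $B(20)$ in $\R^d$, and let $m=421$. There are a moderate $r\le1$ and sets $D_1,\dots,D_m$ with union $B(1)\cap e_1^\perp$ such that $T\sim\id$ on each of the sets
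\[
E_j=\bigcup\{\ell_p: p\in e_1^\perp,\ \dist(p,D_j)\le r\}.
\]
\end{theorem}

The idea (see Appendix~\ref{app:cover}) is as follows. If all but $s$ coordinates of a point stay away from the walls of a fine grid, then rounding brings the point close to a low-dimensional set, where Theorem~\ref{thm:thin} can be used. Call this compression $\phi$. We need both $\phi\sim\id$ and $T\circ\phi\sim T$. The second relation is the difficult one, because conjugation by an ill-conditioned map destroys monotonicity. We show that it holds whenever $\phi$ leaves a rounded value of $T(x)$ unchanged, and we reserve $2s$ coordinates of $x$ to enforce this constraint.

A translation along $e_1$ can be split into $m$ maps supported in the sets $E_j$. Theorem~\ref{thm:cover} therefore lets us slide $\Omega$ into a region where an extension of $T$ is almost affine. This gives the factorization.

\begin{theorem}\label{thm:factor}
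There are universal constants $J$ and $C$ with the following property. If $d\ge70$ and $T$ satisfies Assumption~\ref{ass}, then $T=\Phi_J\circ\dots\circ\Phi_1$ on $\Omega$, where each $\Phi_i$ is $(dM)^{-C}$-monotone.
\end{theorem}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, if $d\ge70$ and $T$ satisfies Assumption~\ref{ass}, then
\[
\log L\ \le\ \Lambda^*(T)\ \le\ C\log(dM).
\]
The upper bound is achieved by a field whose trajectories consist of at most $J$ line segments.
\end{theorem}

An \emph{invertible residual block} is here any map $\id+f$ with $\Lip f\le\frac12$ \citep[compare][]{behrmann}.

\begin{corollary}\label{cor}
Under the same hypotheses the following hold.
\begin{enumerate}
\item[(i)] The least number of invertible residual blocks whose composition equals $T$ on $\Omega$ lies between $\log_2L$ and $C\log(dM)$.
\item[(ii)] Let $v$ be the field of Theorem~\ref{thm:main}, and let $\hat X$ be the flow of a field $\hat v$. For every probability measure $\mu$ on $\Omega$,
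\[
W_2\big(\hat X(\cdot,1)_\sharp\mu,\ T_\sharp\mu\big)\le(dM)^C\sup|\hat v-v| .
\]
\end{enumerate}
\end{corollary}

These three statements are proved in Appendix~\ref{app:main}.

\begin{remark}\label{rem}
If $L\ge(dM)^c$, then Theorem~\ref{thm:main} determines $\Lambda^*(T)$ within the factor $C/c$. For $d<70$ the theorem applies to $T\times\id$ after padding to dimension $70$. Some restriction on the dimension is needed, as Section~\ref{sec:twist} shows.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Triangular maps}\label{sec:triangular}

Let $S(\xi_1,\dots,\xi_d)=(\xi_2,\dots,\xi_d,0)$ and $T(x)=e^{4S}x$. This is a triangular transport between Gaussians. All its eigenvalues equal $1$, so straight trajectories do not collide, and its singular values lie in $[e^{-4},e^4]$.

Put $f_\tau(\zeta)=1-\tau+\tau e^{4\zeta}$. For $\tau\in[\frac13,\frac23]$ this function vanishes at $z=\frac14(i\pi+\log\frac{1-\tau}\tau)$, and $|z|<\frac56$. Thus $f_\tau(S)=g(S)(S-z)$ with $g$ entire and $\|g(S)\|\le C$. The vector $\xi=(1,z,\dots,z^{d-1})$ has $|(S-z)\xi|=|z|^d$, so $\|f_\tau(S)^{-1}\|\ge C^{-1}(6/5)^d$. Along straight lines the velocity gradient is $(\dot\tau/\tau)(I-f_\tau(S)^{-1})$. Integrating its norm in time shows that every schedule has
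\[
\Lambda\ge C^{-1}(6/5)^d-1 .
\]
On the other hand, $v(x)=4Sx$ realizes $T$ with $\Lambda\le4$. For a linear map a good path is easy to find. Theorem~\ref{thm:main} supplies one for nonlinear triangular maps as well, including every Knothe--Rosenblatt map that satisfies Assumption~\ref{ass}.

\subsection{Twists}\label{sec:twist}

For $N\ge1$ let $T(z)=e^{iN|z|^2}z$ on the unit ball of $\mathbb C^{d/2}$. Here $2N\le L\le2N+1$, and one may take $M=CN^3$. For even $d$ with $70\le d\le N$, Theorem~\ref{thm:main} gives $\Lambda^*(T)\asymp\log N$.

In the plane, by contrast, $\Lambda^*(T)\ge N/2$. To see this, let $\Theta(z)$ be the total angle swept by $X(z,t)-X(0,t)$. Then $|\Theta|\le\Lambda[v]$. The function $\Theta(z)-N|z|^2$ is continuous on the punctured disc with values in $2\pi\Z$, hence constant. So $N\le2\Lambda[v]$.

\subsection{Gaussian sources}

Let $d\ge70$, $\mu=\mathcal N(0,I_d)$ and $\nu=T_\sharp\mu$. Suppose that $T$ preserves orientation and is $L$-bi-Lipschitz on $\R^d$, and that $\nabla T$ is $L_2$-Lipschitz with $L_2\ge1$. The ball of radius $R=\sqrt d+\sqrt{2\log(1/\epsilon)}$ has $\mu$-measure at least $1-\epsilon$. After rescaling this ball, Assumption~\ref{ass} holds with $M=4LL_2R$. Hence some flow carries $\mu$ to within $\epsilon$ of $\nu$ in total variation with
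\[
\Lambda\le C\log\big(d\,L\,L_2\log(e/\epsilon)\big).
\]

\section{Discussion}

The logarithmic law found by \citet{trzm} thus extends to general maps in high dimension, provided that one segment is replaced by a bounded number of segments. We do not know whether the term $\log d$ can be removed. It enters our proof through coordinatewise grids and through the smoothing of Lipschitz maps. Our argument also needs room for several subspaces of dimension proportional to $d$, so without padding it does not cover $3\le d<70$.

The construction uses $T$ itself and controls only the first derivative of the field. It would be useful to know whether a comparable factorization can be learned from samples. Theorem~\ref{thm:factor} suggests a model class for this: a fixed number of monotone maps, each traversed with the one-parameter schedule of Proposition~\ref{prop:schedule}.

\begin{thebibliography}{99}\small
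\bibitem[Abdelgalil and Georgiou(2026)]{ag} M. Abdelgalil and T. T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.
\bibitem[Ballantine(1968)]{ballantine} C. S. Ballantine. Products of positive definite matrices. III. \emph{J. Algebra}, 10, 1968.
\bibitem[Baraniuk and Wakin(2009)]{bw} R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.}, 9, 2009.
\bibitem[Bartlett et al.(2018)]{bel} P. L. Bartlett, S. N. Evans, and P. M. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.
\bibitem[Bass(1964)]{bass} H. Bass. $K$-theory and stable algebra. \emph{Publ. Math. IH\'ES}, 22, 1964.
\bibitem[Behrmann et al.(2019)]{behrmann} J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen. Invertible residual networks. In \emph{ICML}, 2019.
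\bibitem[Benton et al.(2024)]{benton} J. Benton, G. Deligiannidis, and A. Doucet. Error bounds for flow matching methods. \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem[Brodskii(1971)]{brodskii} M. S. Brodskii. \emph{Triangular and Jordan Representations of Linear Operators}. AMS, 1971.
\bibitem[Burago et al.(2008)]{bip} D. Burago, S. Ivanov, and L. Polterovich. Conjugation-invariant norms on groups of geometric origin. \emph{Adv. Stud. Pure Math.}, 52, 2008.
\bibitem[Cand\`es and Tao(2005)]{ct} E. J. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem[Chen et al.(2018)]{node} R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. In \emph{NeurIPS}, 2018.
\bibitem[Chen et al.(2025)]{cvx} Y. Chen, E. Vanden-Eijnden, and J. Xu. Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629, 2025.
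\bibitem[Fletcher and Markovic(2012)]{fm} A. Fletcher and V. Markovic. Decomposing diffeomorphisms of the sphere. \emph{Bull. London Math. Soc.}, 44, 2012.
\bibitem[Freedman and He(1988)]{fh} M. H. Freedman and Z.-X. He. Factoring the logarithmic spiral. \emph{Invent. Math.}, 92, 1988.
\bibitem[Hardt and Ma(2017)]{hm} M. Hardt and T. Ma. Identity matters in deep learning. In \emph{ICLR}, 2017.
\bibitem[Klee(1955)]{klee} V. L. Klee. Some topological properties of convex sets. \emph{Trans. Amer. Math. Soc.}, 78, 1955.
\bibitem[Lipman et al.(2023)]{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.
\bibitem[Marzouk et al.(2024)]{marzouk} Y. Marzouk, Z. Ren, S. Wang, and J. Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. \emph{J. Mach. Learn. Res.}, 25, 2024.
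\bibitem[Minty(1962)]{minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem[Ostrand(1965)]{ostrand} P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.}, 71, 1965.
\bibitem[Rudelson and Vershynin(2009)]{rv} M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.}, 62, 2009.
\bibitem[St\'ephanovitch(2026)]{steph} A. St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem[Teshima et al.(2020)]{teshima} T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. In \emph{NeurIPS}, 2020.
\bibitem[Tsimpos et al.(2025)]{trzm} P. Tsimpos, Z. Ren, J. Zech, and Y. Marzouk. Optimal scheduling of dynamic transport. In \emph{COLT}, 2025. arXiv:2504.14425.
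\bibitem[Zhang et al.(2020)]{zhang} H. Zhang, X. Gao, J. Unterman, and T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. In \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\section{Proofs of main results}

\subsection{Preliminary results}

We use the following standard facts without comment. All matrices have size at most $K^C$.
\begin{itemize}
\item Sums and products of boundedly many tame matrix functions are tame. So is the inverse of one, if that inverse is bounded by $K^C$, and so is a product of $K^C$ uniformly tame orthogonal matrices.
\item A Lipschitz function of a Hermitian matrix is Lipschitz in the Frobenius norm, with the same constant. Hence the positive part of a tame Hermitian matrix is tame, and so are the polar factors of a tame matrix with tame inverse.
\item A tame function on a subset of $\R^n$ extends, entry by entry, to a tame function on $\R^n$, without increasing the supremum of any entry.
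\item The average of a bounded function $f$ over balls of radius $r$ in $\R^n$ is $(n/r)\sup|f|$-Lipschitz.
\end{itemize}

Call two maps $F,G$ from a set $E$ to a Euclidean space \emph{adjacent} if there is a constant symmetric positive definite matrix $H$, with moderate eigenvalues, such that
\begin{equation}\label{eq:adj}
\langle\Delta F,H\Delta G\rangle\ge K^{-C}\big(|\Delta F|^2+|\Delta G|^2\big).
\end{equation}
This holds, for instance, if $|\Delta G-\Delta F|\le\frac12|\Delta F|$.

\begin{lemma}\label{lem:moves}
\textup{(i)} Affine maps of $\R^d$ with positive determinant and moderate singular values are short.

\textup{(ii)} If $F,G:E\to\R^d$ are adjacent, then $F\sim G$.

\textup{(iii)} Write $F=(F_1,F_2)$ and $G=(G_1,G_2)$ in an orthogonal splitting. Suppose that $F_1$ and $G_1$ are adjacent, that $|\Delta G_2|\le K^C|\Delta F|$, and that
\[
\langle\Delta F_2,\Delta G_2\rangle\ge K^{-C}|\Delta F_2|^2-K^C|\Delta F_1||\Delta F_2| .
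\]
Then $F$ and $G$ are adjacent.
\end{lemma}

\begin{proof}
(i) Use the polar decomposition. A positive definite matrix with moderate eigenvalues is $K^{-C}$-monotone. A rotation is the cube of a rotation through angles at most $\pi/3$, which is $\frac14$-monotone. Translations are $\frac12$-monotone.

(ii) This is the argument of \citet{minty}. By (i) we may multiply both maps by $H^{1/2}$ and assume $H=I$. Inequality \eqref{eq:adj} with constant $\alpha$ then reads $|\Delta(G-F)|\le\theta|\Delta(G+F)|$, where $\theta^2=(1-2\alpha)/(1+2\alpha)$. By Kirszbraun's theorem, $G-F=N\circ(G+F)$ for a $\theta$-Lipschitz map $N:\R^d\to\R^d$. The map $\Phi=\frac12(\id+N)\circ\big(\frac12(\id-N)\big)^{-1}$ is $\alpha$-monotone, and $G=\Phi\circ F$.

(iii) Let $H_1$ be the matrix for $F_1,G_1$, and take $H=\lambda H_1\oplus I$. For every sufficiently large moderate $\lambda$, the inequality of arithmetic and geometric means gives $\langle\Delta F,H\Delta G\rangle\ge K^{-C}|\Delta F|^2$. Also $|\Delta G|\le K^C|\Delta F|$.
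\end{proof}

Gaussian matrices have independent standard entries; in the complex case the real and imaginary parts are independent and standard. Let $X$ be a $p\times q$ Gaussian matrix with $p\ge q$. Some column of $X$ lies within $\sqrt q\,\sigma_q(X)$ of the span of the others. For a given column, this distance is the length of a Gaussian vector in dimension $p-q+1$. Hence $\PP(\sigma_q(X)\le t)\le q(\sqrt q\,t)^{p-q+1}$; see \citet{rv} for sharper bounds. By the singular value decomposition and invariance of the Gaussian law, it follows that for fixed matrices $U$ and $V$, where $V$ has $q$ columns, and a Gaussian matrix $\G$ of matching size,
\begin{equation}\label{eq:smallball}
\PP\big(\sigma_q(U\G V)\le t\big)\le q\Big(\frac{\sqrt q\,t}{\sigma_p(U)\sigma_q(V)}\Big)^{p-q+1}.
\end{equation}

\begin{lemma}\label{lem:generic}
Let $\mathcal F$ be a set of pairs $(U,V)$ as above, of fixed sizes and norms at most $K^C$, with $\sigma_p(U),\sigma_q(V)\ge K^{-C}$. Suppose that for all $t\in(0,1)$ it can be covered by $K^{Cd}t^{-n}$ sets of diameter $t$, where $n\le d$ and $p-q+1\ge n+s$. Then, with probability at least $0.9$, we have $\|\G\|\le K^C$ and $\sigma_q(U\G V)\ge K^{-C}$ for all $(U,V)\in\mathcal F$.
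\end{lemma}

\begin{proof}
Decrease $p$ so that $p-q+1=n+s$. By Markov's inequality, $\|\G\|\le K^C$ with probability at least $0.95$. On this event $\sigma_q(U\G V)$ varies by at most $\lambda t$ on each set of the cover, with $\lambda=K^C$. Pick one pair of $\mathcal F$ in each set. By \eqref{eq:smallball}, the probability that the value at one of these pairs is below $2\lambda t$ is at most $K^{Cd}t^{s}$. Since $d\le140s$, this is below $0.05$ for a moderate $t$.
\end{proof}

With $d$ parameters, a single random choice cannot be expected to work everywhere. A bounded number of independent choices is enough.

\begin{lemma}\label{lem:colors}
Let $f_1,\dots,f_m$, with $m=421$, be independent random $K^C$-Lipschitz functions on $B(20)$. Suppose that $\PP(f_j(x)\le t)\le K^{Cd}t^{s+1}$ for all $x$, $j$ and $t>0$. Then there are a moderate $\rho\le1$ and an outcome with this property: for every $p\in B(1)\cap e_1^\perp$, we have $f_j\ge\rho$ on $\ell_p$ for all but at most $140$ indices $j$.
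\end{lemma}

\begin{proof}
Let $\lambda\ge1$ bound the Lipschitz constants. Take nets of mesh $\rho/\lambda$ in $B(1)\cap e_1^\perp$ and in $[-2,6]$, with at most $(3\lambda/\rho)^d$ and $9\lambda/\rho$ points. If $f_j<\rho$ somewhere on $\ell_p$, then $f_j\le3\rho$ at a net point of $\ell_{p'}$, where $p'$ is a net point nearest to $p$. For given $p'$ and $j$ this has probability at most $K^{Cd}\rho^s$. The probability that it occurs for some $p'$ and $141$ indices is at most
\[
2^m(3\lambda/\rho)^d(K^{Cd}\rho^s)^{141}\le K^{C'd}\rho^{s},
\]
which is less than $1$ for a moderate $\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:schedule}}\label{app:schedule}

The map $X_\tau=(1-\tau)\id+\tau\Phi$ is Lipschitz and strongly monotone, hence bijective. Taking the inner product of $\Delta X_\tau$ with $\Delta x$ and with $\Delta\Phi$ gives
\[
|\Delta X_\tau|\ge\big(1-(1-\alpha)\tau\big)|\Delta x|,\qquad |\Delta X_\tau|\ge\big(\alpha+(1-\alpha)\tau\big)|\Delta\Phi| .
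\]
So the field $v=\dot\tau\,(\Phi-\id)\circ X_\tau^{-1}$ satisfies
\[
\Lip v(\cdot,t)\le\frac{\dot\tau}{1-(1-\alpha)\tau}+\frac{\dot\tau}{\alpha+(1-\alpha)\tau}=\frac{2\log(1/\alpha)}{1-\alpha}\le4\log(1/\alpha).
\]
The equality is the logarithmic derivative of the definition of $\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:frames}}\label{app:frames}

Call a matrix function of $c\in B^k(10)$ \emph{good} if it is a product as in the theorem. Goodness is preserved by products of bounded length, inversion, transposition, and adding an identity block. Constant rotations are good. A tame matrix $\left(\begin{smallmatrix}I&*\\0&I\end{smallmatrix}\right)$ is good, because a constant positive diagonal matrix with moderate entries conjugates it to within $\frac12$ of the identity. So tame block row and column operations are allowed.

\paragraph{Step 1: reducing the size.}
Let $q=\lfloor(n-2k)/2\rfloor$. Apply Lemma~\ref{lem:generic} with $U=I_{n-q}$ and with $V$ the first $q$ columns of $A(c)$. Rotate the row space of $\G$ onto the last $n-q$ coordinates. These columns then have the form $\binom{X_1}{X_2}$, where $X_1$ is $q\times q$ and $X_2$ has a tame left inverse $X_2^+$. Adding $(I-X_1)X_2^+$ times the lower rows to the upper rows turns $X_1$ into $I$. Clearing the off-diagonal blocks gives $I_q\oplus A'$, where $\det A'>0$ and $A'$ and its inverse are tame.

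This replaces $n-2k$ by $\lceil(n-2k)/2\rceil$. Since $n\le28k$, five repetitions leave a block of size $n_0\in[2k,3k]$. Remove its positive definite polar factor and a constant rotation. It remains to show that $R\oplus I_{2n_0+4k}$ is good, for a tame $R:B^k(10)\to SO(n_0)$ with $R(0)=I$. There is room for the identity block because $3n_0+4k\le13k\le n$.

\paragraph{Step 2: a Schur complement formula.}
Choose an even moderate $N\ge6$ so that the matrices
\[
R_i(c)=R(ic/N)\,R((i-1)c/N)^\top,\qquad 1\le i\le N,
\]
satisfy $\|R_i-I\|\le1$. Then $R=R_N\cdots R_1$. Let $\cA$ be the block lower triangular matrix on $(\R^{n_0})^N$ whose diagonal blocks are $2(I+R_i)^{-1}$ and whose blocks below the diagonal all equal $2I$. Let $\iota x=(x,\dots,x)$. We claim that $\|\cA^{-1}\|\le2N$ and
\begin{equation}\label{eq:realization}
\cA+\cA^\top=2\iota\iota^\top,\qquad R=I-2\iota^\top\cA^{-1}\iota .
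\end{equation}
The first identity follows from $(I+R_i)^{-1}+(I+R_i^\top)^{-1}=I$. For the rest, suppose that $\cA v=\iota x_0+f$, and put $x_i=x_0-2\sum_{j\le i}v_j$. The $i$th block row says that
\[
x_i=-R_ix_{i-1}-(I+R_i)f_i .
\]
For $f=0$ this gives $x_N=Rx_0$, which is the second identity. For $x_0=0$ it gives $|x_i|\le2\sqrt N|f|$, and so $|v|\le2N|f|$.

\paragraph{Step 3: eliminating most variables.}
The compression $\mathcal S$ of $\cA$ to $\mathcal V=\ker\iota^\top$ is skew-symmetric. The vectors $v\in\mathcal V$ with $\cA v\in\mathcal V$ form a subspace of dimension at least $(N-2)n_0$, on which $|\mathcal Sv|\ge|v|/(2N)$. The Hermitian matrix $\mathcal H=\sqrt{-1}\,\mathcal S$ has spectrum symmetric about $0$. It therefore has at least $p=(N-2)n_0/2$ eigenvalues that are at least $1/(2N)$. Let $\mathcal H_+$ be its positive part, and let $q=p-2k$. By Lemma~\ref{lem:generic} there is a constant complex matrix $\G$ with $q$ columns such that $\|\G\|\le K^C$ and $\sigma_q(\mathcal H_+(c)\G)\ge K^{-C}$ for all $c$.

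Let $W_+$ be the range of $\mathcal H_+\G$. For $\xi=\mathcal H_+\G\zeta\neq0$, Jensen's inequality gives
\[
\langle\xi,\mathcal H\xi\rangle=\langle\G\zeta,\mathcal H_+^3\G\zeta\rangle\ge|\xi|^3/|\G\zeta|\ge K^{-C}|\xi|^2 .
\]
Since $\overline{\mathcal H}=-\mathcal H$, the conjugate space $\overline{W_+}$ lies in the negative spectral subspace, and the same bound holds there for $-\mathcal H$. The two spaces are orthogonal, and $\mathcal H$ has no matrix elements between them. Let $W\subset\mathcal V$ be the real subspace with complexification $W_+\oplus\overline{W_+}$. The orthogonal projection onto $W$ is tame, and the compression of $\cA$ to $W$ has inverse bounded by $K^C$.

The complement $Y=W^\perp$ in $(\R^{n_0})^N$ contains the range of $\iota$. Its dimension is $Nn_0-2q=2n_0+4k$. Let $\cA'=\cA_{YY}-\cA_{YW}\cA_{WW}^{-1}\cA_{WY}$. The subtracted term is skew-symmetric, because the symmetric part of $\cA$ is supported in the block $YY$. Also $(\cA')^{-1}=(\cA^{-1})_{YY}$. So \eqref{eq:realization} holds on $Y$ with $\cA'$ in place of $\cA$.

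The spaces $Y(c)$ have a tame orthonormal frame. Indeed, if orthogonal projections $P,P'$ satisfy $\|P-P'\|\le\frac12$, then $P'P+(I-P')(I-P)$ is within $\frac12$ of $I$, and its orthogonal polar factor maps the range of $P$ onto that of $P'$. Apply a moderate number of these factors to a basis of $Y(0)$, at equally spaced points of the segment from $0$ to $c$. In this frame $\iota$, $\cA'$ and $(\cA')^{-1}$ are tame matrix functions.

\paragraph{Step 4: conclusion.}
Use each diagonal block of $\left(\begin{smallmatrix}I&2\iota^\top\\ \iota&\cA'\end{smallmatrix}\right)$ in turn as a pivot. By \eqref{eq:realization}, tame block operations reduce this matrix both to $R\oplus\cA'$ and to $I\oplus(-\cA')^\top$. Now
\[
\cA'=(I+\cA')\big(I+(\cA')^{-1}\big)^{-1},
\]
and both $I+\cA'$ and $I+(\cA')^{-1}$ have symmetric part at least $I$. So $\cA'$ is good. Since $\dim Y$ is even, $-I$ is a rotation of $Y$. Hence $R\oplus I$ is good. \qed

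\subsection{Proof of Theorem~\ref{thm:thin}}\label{app:thin}

Write $x=(c,b)\in\R^k\times\R^{d-k}$. A \emph{framed disc} is a pair $(\gamma,V)$, where $\gamma$ is a tame embedding of $B^k(10)$ in $\R^d$ and $V$ is a tame $d\times d$ matrix function with tame inverse and positive determinant whose first $k$ columns are $\nabla\gamma$. The associated map $F(c,b)=\gamma(c)+V(c)\binom0b$ satisfies, for $|b|,|b'|\le\epsilon$,
\begin{equation}\label{eq:tube}
|\Delta F-V(c)\Delta x|\le K^C(|\Delta c|+\epsilon)|\Delta x|,\qquad |\Delta F-\Delta\gamma|\le K^C\epsilon .
\end{equation}
The map $S$ also satisfies \eqref{eq:tube}, for the framed disc $(S(\cdot,0),\nabla S(\cdot,0))$.

Call $(\gamma,V)$ and $(\gamma',V')$ adjacent if \eqref{eq:adj} holds, with one matrix $H$ and one constant, for the pair $\gamma,\gamma'$ and for all the pairs of linear maps $V(c),V'(c)$. Any two maps that satisfy \eqref{eq:tube} for adjacent framed discs are adjacent on $B^k(10)\times B^{d-k}(\epsilon)$ for a small moderate $\epsilon$. To check this, use the first estimate when $|\Delta c|\le\sqrt\epsilon$ and the second otherwise. In both cases the relative error is at most $K^C\sqrt\epsilon$. So it suffices to join $(\gamma,V)=(S(\cdot,0),\nabla S(\cdot,0))$ to the standard disc $(c\mapsto(c,0),\,I)$ by a rotation and a bounded chain of adjacent framed discs.

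The normalized secants of $\gamma$ are the vectors $\int_0^1\nabla\gamma(c+t\varrho\xi)\xi\,dt$ with $|\xi|=1$ and $0\le\varrho\le20$. They have moderate length and are a tame function of the $2k$ parameters $(c,\varrho,\xi)$. Since $d-k\ge2k+s$, Lemma~\ref{lem:generic} applies with $U=I_{d-k}$ and $q=1$. After a rotation we therefore have $\gamma=(\gamma_1,\gamma_2)$, with $\gamma_2$ a tame embedding in $\R^{d-k}$. Let $\nabla\gamma_2^+$ be a tame left inverse of $\nabla\gamma_2$, and set
\begin{align*}
\gamma'&=(c,\gamma_2), & V'&=\begin{pmatrix}I&(I-\nabla\gamma_1)\nabla\gamma_2^+\\0&I\end{pmatrix}V,\\
\gamma''&=(c,0), & V''&=\begin{pmatrix}I&0\\-\nabla\gamma_2&I\end{pmatrix}V'=\begin{pmatrix}I&*\\0&A\end{pmatrix}.
\end{align*}
Each step keeps one block and changes the increments of the other by at most $K^C$ times the increments of the kept block. So each is an adjacency, by Lemma~\ref{lem:moves}(iii) with a large weight on the kept block. One more block row operation replaces $V''$ by $I\oplus A$. Finally, $d-k\ge13k$, so Theorem~\ref{thm:frames} factors $A$. Removing its factors one at a time from the left completes the chain. \qed

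\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

For $0<\omega<h/2$, define a continuous rounding function on $\R$ as follows. On each interval where $\dist(t,h\Z)\ge\omega$ it equals the midpoint of that interval, and between these intervals it is affine. Let $Q=Q_{h,\omega}$ apply this function to each coordinate in $\R^d$. Then
\begin{equation}\label{eq:Q}
|Q(y)-y|\le\sqrt d\,h,\qquad \langle\Delta y,\Delta Q\rangle\ge\frac{2\omega}h|\Delta Q|^2 .
\end{equation}

\begin{lemma}\label{lem:label}
Let $T$ be a tame embedding of $B(20)$ in $\R^d$, let $E\subset B(20)$, and let $\phi:E\to B(20)$ be adjacent to the identity. There is a moderate $h\le1$, whose exponent depends only on the exponents in these hypotheses, with the following property. If $\omega<h/2$ is moderate and $Q_{h,\omega}\circ T\circ\phi=Q_{h,\omega}\circ T$ on $E$, then $T\circ\phi\sim T$ on $E$.
\end{lemma}

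\begin{proof}
Let $H$ be the matrix in \eqref{eq:adj} for $\id$ and $\phi$. Let $\mathcal J$ be a tame matrix function on $\R^d$ with $\mathcal J(T(x))=\nabla T(x)^{-1}$. Write $y=T(x)$ and $z=Q(y)$, and define
\[
\Gamma_\phi(x)=z+\epsilon\,\mathcal J(z)^\top H\phi(x).
\]
Taylor's formula and \eqref{eq:Q} give
\[
|\mathcal J(z)\Delta y-\Delta x|\le K^C(h+|\Delta x|)|\Delta x|,\qquad |\Delta x|\le K^C(h+|\Delta z|).
\]
Also $|\Delta\phi|\le K^C|\Delta x|$, and the increment of $\mathcal J(z)^\top H\phi$ differs from $\mathcal J(z)^\top H\Delta\phi$ by at most $K^C|\Delta z|$. Therefore
\[
\langle\Delta y,\Delta\Gamma_\phi\rangle\ge\frac{2\omega}h|\Delta z|^2+\epsilon\Big[(K^{-C}-K^Ch)|\Delta x|^2-K^C|\Delta z||\Delta x|\Big],
\]
with $C$ independent of $h$, $\omega$ and $\epsilon$. Choose $h=K^{-2C-1}$. For any moderate $\omega$, a small moderate $\epsilon$ then makes the right side at least $\frac14\epsilon K^{-C}|\Delta x|^2$. Since $T$ and $\Gamma_\phi$ are tame, they are adjacent on $E$.

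The same computation, with the same $H$ and $\epsilon$, shows that $T$ and $\Gamma_{\id}$ are adjacent on $B(20)$. The hypothesis on $Q$ says that $\Gamma_\phi=\Gamma_{\id}\circ\phi$. Hence $T\sim\Gamma_\phi=\Gamma_{\id}\circ\phi\sim T\circ\phi$.
\end{proof}

We now prove the theorem. Write $x=(u,w)\in\R^{2s}\times\R^{d-2s}$. The parameters are chosen in the order
\[
\lambda,\quad \rho,\quad \beta,\quad h,\quad \omega,\quad r_0,\quad \delta,\quad \eta,\quad r,\quad t_0,\quad \sigma,\quad \epsilon .
\]

\paragraph{Step 1: admissible maps.}
The $2s$-sparse unit vectors of $\R^{d-2s}$ can be covered by $K^{Cd}t^{-2s}$ sets of diameter $t$. Let $\Pi$ be the orthogonal projection onto the row space of a $3s\times(d-2s)$ Gaussian matrix. By Lemma~\ref{lem:generic} there is a moderate $\lambda\ge1$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:rip}
|\xi|\le\lambda|\Pi\xi|\qquad\text{for all $2s$-sparse }\xi .
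\end{equation}
We fix $\lambda$ and $\lambda_1=2\lambda\sqrt d$ now, and choose $\Pi$ later. Call a map $\psi$ from a subset of $\R^{d-2s}$ to $\R^{d-2s}$ \emph{admissible} in either of two cases:
\begin{enumerate}
\item[(a)] it applies to each coordinate a function with derivative in $[1/K,K]$;
\item[(b)] in some orthogonal splitting $w=(a,b)$ it has the form $(a,\psi_2)$, and for each pair of points there is $\kappa\in\{1/K,1\}$ with $|\Delta\psi_2-\kappa\Delta b|\le\lambda_1|\Delta a|$.
\end{enumerate}
Admissible maps are adjacent to the identity, directly in case (a) and by Lemma~\ref{lem:moves}(iii) in case (b). The exponents of this adjacency are now fixed.

\paragraph{Step 2: grids in the target.}
Let $\G_1,\dots,\G_m$ be independent $d\times d$ Gaussian matrices, each conditioned to have positive determinant and moderate singular values. By \eqref{eq:smallball} and Markov's inequality, the conditioning event has probability at least $\frac14$ for a suitable exponent. Put
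\[
f^1_j(x)=\min\big\{|(\G_j\nabla_uT(x))^\top\xi| : \xi\text{ an $s$-sparse unit vector}\big\}.
\]
Apply \eqref{eq:smallball} with $p=2s$ and $q=s$ to each possible support of $\xi$. This gives $\PP(f_j^1(x)\le t)\le K^{Cd}t^{s+1}$. Fix the matrices $\G_j$ and a threshold $\rho$ by Lemma~\ref{lem:colors}, and put $\beta=16d\rho^{-2}\max_j\sup\|\G_j\nabla T\|^2$.

A \emph{lift} of an admissible map $\psi$ is a map $\phi(u,w)=(\phi_1(u,w),\psi(w))$ between subsets of $B(20)$ such that
\begin{equation}\label{eq:lift}
|\Delta\phi_1-\Delta u|\le\tfrac12|\Delta u|+2(\beta+1)\big(|\Delta w|+|\Delta\psi-\Delta w|\big).
\end{equation}
By Lemma~\ref{lem:moves}(iii), with $w$ as the first block, lifts are adjacent to the identity with fixed exponents. Let $h$ be given by Lemma~\ref{lem:label} for these exponents and for the embeddings $\G_jT+\theta$ with $\theta\in[0,1]^d$.

Let $T_j=\G_jT+\theta_j$, with independent $\theta_j$ uniform in $[0,h]^d$. Note that $T_j\sim T$. Let $f^2_j(x)$ be the $(s+1)$st smallest of the distances from the coordinates of $T_j(x)$ to $h\Z$. Then $\PP(f_j^2(x)\le t)\le2^d(2t/h)^{s+1}$. Fix the $\theta_j$ by Lemma~\ref{lem:colors}, and call the threshold $4\omega$; necessarily $4\omega\le h/2$. There is a moderate $r_0\le1$ such that the set
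\[
\mathcal U_j=\{x\in B(20): f_j^1(x)\ge\rho/2,\ f_j^2(x)\ge2\omega\}
\]
contains the $r_0$-neighborhood of every segment $\ell_p$, $|p|\le1$, on which $f_j^1\ge\rho$ and $f_j^2\ge4\omega$.

\paragraph{Step 3: lifts that preserve the rounding.}
Let $\Theta(x)$ be the diagonal matrix whose $i$th entry is $1$ if $\dist(T_j(x)_i,h\Z)\le\omega$, is $0$ if this distance is at least $2\omega$, and is affine in the distance in between. On $\mathcal U_j$ it has at most $s$ nonzero entries. So $N=\Theta\nabla_uT_j$ satisfies
\[
NN^\top+I-\Theta\succeq(\rho/2)^2\Theta^2+I-\Theta\succeq(\rho^2/16)I\qquad\text{on }\mathcal U_j .
\]
Define $Y=-N^\top(NN^\top+I-\Theta)^{-1}\nabla_wT_j$ on $\mathcal U_j$, and extend it to a tame function on $\R^d$ with $\|Y\|\le\beta$. If $\Theta_{ii}=1$, then $NN^\top$ and $NN^\top+I-\Theta$ have the same $i$th row. Hence, on $\mathcal U_j$,
\begin{equation}\label{eq:tangent}
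\text{the $i$th row of }\ (\nabla_uT_j)Y+\nabla_wT_j\ \text{ vanishes whenever }\dist(T_j(x)_i,h\Z)\le\omega .
\end{equation}
Choose a moderate $\delta$, the same for all $j$, with $\delta\Lip Y\le\frac1{10}$ and $(1+\beta)\delta\le r_0/2$.

Let $\psi$ be admissible, with $|\psi(w)-w|\le\delta$. Starting from $(u,w)$, solve
\begin{equation}\label{eq:liftode}
w_t=w+t(\psi(w)-w),\qquad \dot u_t=Y(u_t,w_t)\,\dot w_t,\qquad 0\le t\le1,
\end{equation}
and put $\phi(u,w)=(u_1,w_1)$. Two solutions satisfy
\[
\big|\tfrac d{dt}\Delta u_t\big|\le\tfrac1{10}\big(|\Delta u_t|+|\Delta w|+|\Delta\psi-\Delta w|\big)+\beta|\Delta\psi-\Delta w|,
\]
so Gr\"onwall's inequality gives \eqref{eq:lift}. Along a solution that stays in $\mathcal U_j$, each coordinate of $Q_{h,\omega}\circ T_j$ has derivative zero. Indeed, either the rounding function is locally constant at that coordinate of $T_j$, or that coordinate has derivative zero by \eqref{eq:tangent}. Lemma~\ref{lem:label} and $T_j\sim T$ now give
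\begin{equation}\label{eq:both}
\phi\sim\id\quad\text{and}\quad T\circ\phi\sim T
\end{equation}
on any set of initial points whose solutions stay in $\mathcal U_j$.

\paragraph{Step 4: grids in the source, and the cover.}
Let $\eta=\delta/(2d)$, and let $\theta'_j$ be independent and uniform in $[0,\eta]^{d-2s}$. Let $f^3_j(x)$ be the $(s+1)$st smallest of the distances from the coordinates of $w+\theta_j'$ to $\eta\Z$. Apply Lemma~\ref{lem:colors} a third time. Call the threshold $2r$, and decrease it so that $r\le r_0/2$. Define
\[
D_j=\{p\in B(1)\cap e_1^\perp:\ f^1_j\ge\rho,\ f^2_j\ge4\omega\text{ and }f_j^3\ge2r\text{ on }\ell_p\}.
\]
These sets cover $B(1)\cap e_1^\perp$, because $m>3\cdot140$.

Fix $j$ with $D_j\neq\emptyset$. On $E_j$ we have $f_j^3\ge r$. We shall apply to $E_j$ a bounded number of the lifts \eqref{eq:liftode}, in such a way that $w$ travels a total length at most $\delta$. Then $x$ travels a length at most $(1+\beta)\delta\le r_0/2$. So it stays in $\mathcal U_j\cap B(8)$, we always have $|w|\le2$, and \eqref{eq:both} holds at each step.

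\paragraph{Step 5: a smooth graph near the rounded points.}
Let $Z$ be the compact set of $w\in B^{d-2s}(3)$ such that all but at most $s$ coordinates of $w+\theta'_j$ lie in $\eta(\Z+\frac12)$. A difference of two points of $Z$ is $2s$-sparse if its length is less than $\eta$. Since $Z$ lies in $K^{Cd}$ planes of dimension $s$, the remaining differences satisfy the hypotheses of Lemma~\ref{lem:generic} with $n=2s$, $p=3s$ and $q=1$. We can therefore choose $\Pi$ so that \eqref{eq:rip} holds and these remaining differences have projections of length at least a moderate $t_0\le\eta/\lambda_1$. Write $w=(a,b)$ with $a=\Pi w\in\R^{3s}$. Then
\begin{equation}\label{eq:dich}
|\Delta b|\le\lambda|\Delta a|\qquad\text{for pairs in $Z$ with }|\Delta a|<t_0 .
\end{equation}
For $a$ within $t_0/20$ of $\Pi Z$, put
\[
\bar g_i(a)=\min\{b'_i+2\lambda|a-a'| : (a',b')\in Z,\ |a-a'|\le t_0/2\}.
\]
Comparing with a nearest point of $\Pi Z$ and using \eqref{eq:dich}, we see that every minimizer has $|a-a'|\le3\dist(a,\Pi Z)$. So the distance constraint is inactive. It follows that $\bar g=(\bar g_i)_i$ is locally $\lambda_1$-Lipschitz, that $\bar g(a)=b$ on $Z$, and that $|\bar g|\le4$.

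Multiply $\bar g$ by a tame cutoff that equals $1$ within $t_0/40$ of $\Pi Z$ and $0$ beyond $t_0/30$. Average the product over balls of radius $\sigma=t_0/(600\lambda_1)$. We obtain a function $g$ on $\R^{3s}$, with $g$ and $\nabla g$ tame, such that
\begin{equation}\label{eq:g}
|g|\le4,\qquad \|\nabla g\|\le\lambda_1\ \text{ within $t_0/50$ of }\Pi Z,\qquad |g(a)-b|\le\lambda_1\sigma\ \text{ on }Z .
\end{equation}
The shear $\Psi(u,a,b)=(u,a,b+g(a))$ is short, and $(u,a)$ ranges over a space of dimension $5s=k$. Theorem~\ref{thm:thin}, applied to $T\circ\Psi$, gives a moderate $\epsilon$ such that
\begin{equation}\label{eq:core}
T\sim\id\quad\text{on}\quad\Sigma=\{(u,a,b): |(u,a)|\le10,\ |b-g(a)|\le\epsilon\}.
\end{equation}

\paragraph{Step 6: compression into $\Sigma$.}
Let $\varphi$ be the increasing map of $\R$ that fixes $\frac\eta2\Z$ and satisfies $\tan(\pi\varphi(t)/\eta)=K\tan(\pi t/\eta)$. Its derivative lies in $[1/K,K]$, so applying it to each coordinate of $w+\theta_j'$ defines an admissible map of type (a). After $n$ iterations, a coordinate that started at distance at least $r$ from $\eta\Z$ is within $K^{-n}\eta^2/r$ of $\eta(\Z+\frac12)$. Since $f_j^3\ge r$ on $E_j$, a bounded number of iterations brings every $w$ within $\sigma$ of $Z$. Each coordinate moves monotonically by less than $\eta$, so the length travelled is at most $d\eta$.

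By \eqref{eq:g}, the points now lie in the set
\[
\mathcal W=\{(a,b):\dist(a,\Pi Z)\le\sigma,\ |b-g(a)|\le3\lambda_1\sigma\}.
\]
The map $\psi(a,b)=\big(a,\ g(a)+(b-g(a))/K\big)$ sends $\mathcal W$ into itself, and it is admissible of type (b) there. For pairs with $|\Delta a|\le t_0/100$, take $\kappa=1/K$ and use the gradient bound in \eqref{eq:g}. For the other pairs, take $\kappa=1$ and use $|\Delta(b-g(a))|\le6\lambda_1\sigma\le|\Delta a|$. A bounded number of iterations gives $|b-g(a)|\le\epsilon$. The additional length travelled is at most $3\lambda_1\sigma\le\eta$, so the total is at most $\delta$, as required in Step 4.

Let $\phi$ be the composition of the lifts of all these maps. Then $\phi(E_j)\subset\Sigma$, and \eqref{eq:both} and \eqref{eq:core} give $T\sim T\circ\phi\sim\phi\sim\id$ on $E_j$. \qed

\subsection{Proofs of Theorems~\ref{thm:factor} and~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

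\begin{lemma}\label{lem:extend}
Under Assumption~\ref{ass} there is a tame orientation-preserving embedding $\tilde T$ of $B(20)$ such that $\tilde T\sim T$ on $\Omega$ and $\tilde T\sim\id$ on $4e_1+B(1)$.
\end{lemma}

\begin{proof}
After a translation, $T(0)=0$. We first smooth $T$. Let $\sigma$ be small and moderate, let $\Omega'=\Omega+B(\sigma/(2M))$, and let $\zeta$ be uniform in $B(1/(2M))$. For $x\in\Omega'$ the point $(1-\sigma)x+\sigma\zeta$ lies in $\Omega$, by convexity, and is within $3\sigma$ of $x$. Put $T_1(x)=\E\,T((1-\sigma)x+\sigma\zeta)$. Then $T_1$ and $\nabla T_1$ are tame on $\Omega'$, and
\[
\|\nabla T_1(x)-\nabla T(x_0)\|\le\frac1{4L}+\sigma L\le\frac1{2L}\qquad\text{for }x_0\in\Omega,\ |x-x_0|\le\frac1{2M}.
\]
This has three consequences. First, $|\Delta T_1-\Delta T|\le\frac12|\Delta T|$ on $\Omega$, so $T_1\sim T$ there. Second, $\det\nabla T_1>0$. Third, $|\Delta T_1|\ge|\Delta x|/(2L)$ for pairs in $\Omega'$ with $|\Delta x|\le1/(4M)$. For the other pairs, comparison with the nearest points of $\Omega$ gives $|\Delta T_1|\ge(|\Delta x|-2\sigma)/L-8\sigma L\ge|\Delta x|/(2L)$. So $T_1$ is a tame embedding of $\Omega'$.

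Next we enlarge the domain. Let $r=\sigma/(4M)$ and $\epsilon=r/22$. Let $\pi$ be the nearest-point projection onto $\Omega+B(r)$, and let $\zeta'$ be uniform in $B(r)$. The map $F(x)=(1-\epsilon)\,\E\,\pi(x+\zeta')+\epsilon x$ is the identity on $\Omega$ and sends $B(20)$ into $\Omega'$. Since $\pi$ is the gradient of a convex function and is $1$-Lipschitz, $\nabla F$ is tame and symmetric, with $\nabla F\succeq\epsilon I$. So $T_2=T_1\circ F$ is a tame orientation-preserving embedding of $B(20)$.

Finally, let $\vartheta$ be a fixed smooth nondecreasing function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a small moderate $\lambda$ put
\[
\Xi(4e_1+y)=4e_1+\big(\lambda+(1-\lambda)\vartheta(|y|)\big)y .
\]
This is a tame orientation-preserving embedding of $B(20)$ onto itself that fixes $B(1)$ pointwise. Set $\tilde T=T_2\circ\Xi$. By Taylor's formula, on $4e_1+B(1)$ the map $\tilde T$ is adjacent to its affine approximation at $4e_1$, which is short by Lemma~\ref{lem:moves}(i).
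\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Apply Theorem~\ref{thm:cover} to $\tilde T$. On $e_1^\perp$ define the tame functions
\[
\tilde\chi_j=\big(1-\dist(\cdot,D_j)/r\big)_+,\qquad \chi_j=\frac{\tilde\chi_j}{\max\{1,\sum_i\tilde\chi_i\}},
\]
with $\tilde\chi_j=0$ if $D_j$ is empty. The $\chi_j$ sum to $1$ on $B(1)\cap e_1^\perp$. Let $(\theta_\lambda)_{\lambda\in\R}$ be the flow of a fixed smooth vector field on $\R$ that equals $4$ on $[-1,5]$ and vanishes outside $(-2,6)$. Put
\[
P_j(p+te_1)=p+\theta_{\chi_j(p)}(t)\,e_1 .
\]
Each $P_j$ is short by Lemma~\ref{lem:moves}(iii). It maps $E_j$ onto itself and fixes all other points. On $B(1)$ the composition $P_1\circ\dots\circ P_m$ is the translation by $4e_1$.

Let $G_j$ be a short map that equals $\tilde T$ on $E_j$. Then
\[
\tilde T\circ P_j=(G_j\circ P_j\circ G_j^{-1})\circ\tilde T\qquad\text{on }B(20).
\]
This is clear on $E_j$. If $x\notin E_j$, then $G_j^{-1}\tilde T(x)\notin E_j$ because $\tilde T$ is injective, so both sides equal $\tilde T(x)$. Thus $\tilde T\sim\tilde T\circ P_j$ on $B(20)$ for each $j$. On $\Omega$ we conclude that
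\[
T\sim\tilde T\sim\tilde T\circ P_1\circ\dots\circ P_m=\tilde T(\cdot+4e_1)\sim\id .
\]
So $T$ is the restriction of a short map. Adding identity factors makes their number exactly $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the flows of Proposition~\ref{prop:schedule} for $\Phi_1,\dots,\Phi_J$ in succession, each in time $1/J$. This gives $\Lambda[v]\le4JC\log(dM)$, with trajectories made of $J$ segments. Conversely, by Gr\"onwall's inequality the time-one map of any field $v$ is $e^{\Lambda[v]}$-bi-Lipschitz.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The flow map over a time interval of length $1/n$ differs from the identity by a map with Lipschitz constant at most $e^{\Lambda[v]/n}-1$. This is at most $\frac12$ for $n\ge3\Lambda[v]$. Each block is $2$-bi-Lipschitz, which gives the lower bound in (i). For (ii), Gr\"onwall's inequality gives $|\hat X(x,1)-T(x)|\le e^{\Lambda[v]}\sup|\hat v-v|$ for all $x\in\Omega$.
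\end{proof}

\end{document}
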